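# The Memory Cost of Newton-Like Tracking on the Noisy Quadratic Bowl

Claude

*Autonomous unpublished manuscript*

## Abstract

Limited-memory and learned quasi-Newton optimizers try to behave like Newton's method without storing the Hessian. We study how far this is possible on the noisy quadratic bowl of Liao et al. (2023), where the minimum of an $n$-dimensional quadratic with fixed Hessian $I\preceq H\preceq\kappa I$ performs a Gaussian random walk. The optimizer sees only one exact gradient per step and keeps $S$ bits of state in expectation. It is otherwise arbitrary, and may be pretrained on $H$.

For isotropic drift and $Cn\log(n\kappa)\le S\le n^2$, the best worst-case ratio of its long-run loss to Newton's is $\min\{\sqrt\kappa,(n^2/S)^{1/4}\}$, up to a factor $O(\log^2(n\kappa))$. For momentum with a frozen positive-definite preconditioner, the best exponent over all architectures is $1/2$ instead of $1/4$. When the drift has covariance $H^{-1}$ and $\log\kappa\ge C\log^3n$, there is a threshold instead. With $O(n^2\log\kappa)$ pretrained bits the ratio is $1+o(1)$, while every optimizer with $cn^2\log\kappa/\log^4n$ bits has worst-case ratio $\Omega(n/\log^2n)$.

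## 1 Introduction

Newton's method is insensitive to ill-conditioning, but its $n^2$ numbers are unaffordable for large models. Much of optimizer design is therefore a search for a compressed substitute for the inverse Hessian. The LODO optimizer of Liao et al. (2023) uses a deep, sparse linear network with $O(n\log n)$ weights, trained during optimization.

Liao et al. analyze and test LODO on a quadratic bowl whose minimum drifts at random. The Hessian never changes and time is unlimited, so an optimizer with enough memory eventually matches Newton's method. Their analysis of learning uses a dense preconditioner, and their expressiveness theorem concerns preconditioners that have a sparse factorization. This leaves open the question behind the design: *how close to Newton's method can a small optimizer come on a general Hessian?*

We address this question for all optimizers at once, with no restriction on architecture, learning rule or computation.

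**Claims and Evidence.** For isotropic drift, which is used in the experiments of Liao et al., we determine the best worst-case loss up to logarithmic factors, from near-linear to quadratic memory (Theorem 4.1). At near-linear memory and polynomially bounded $\kappa\ge n$, it is about $n^{1/4}$ times Newton's loss. Momentum with a frozen preconditioner of that size achieves only about $n^{1/2}$, however expressive its architecture (Theorem 4.2). For drift covariance $H^{-1}$, which their theoretical model also allows, and at least quasi-polynomial $\kappa$, an optimizer must store a $1/\mathrm{polylog}(n)$ fraction of the Hessian's bits or lose a factor of almost $n$ (Theorem 4.3). The evidence consists of proofs, and we report no experiments.

Section 2 reviews earlier work. Section 3 gives the model and a new optimizer, and Section 4 states the theorems. Sections 5 and 6 interpret them. The proofs are in the appendices.

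## 2 Related Work

One line of work counts the matrix-vector products needed to minimize a quadratic. Lower bounds of order $\sqrt\kappa$, up to logarithms, are known for randomized algorithms (Braverman et al., 2020; Dereziński et al., 2026; Shamir, 2026). They assume no prior knowledge of the matrix, so they do not constrain an optimizer that has had time to learn it. Madden et al. (2021) prove a tracking lower bound for methods that stay in the span of their gradients, using infinite dimension and a changing Hessian. On the positive side, Gao et al. (2024) show that online updates can compete with the best preconditioner in a convex class.

A second line bounds memory. Its hard instances are nonsmooth functions and feasibility problems (Marsden et al., 2022; Blanchard, 2024; Menart et al., 2026; Yu and Blanchard, 2026), or streams of regression samples (Sharan et al., 2019). Our instances are quadratics with exact gradients at adaptively chosen points.

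We borrow several ideas.

- Our optimizer applies the balancing preconditioner of Mandel (1993) to a sampled set of coordinates. The resulting spectral bound is of the kind used in Nyström preconditioning (Frangella et al., 2023; Dereziński et al., 2024). The new step is to apply it from its small core alone, through products that are corrupted by drift and paid for in loss.
- Removing advice by solving many instances at once is a cryptographic technique (see Chung et al., 2020).
- Lemma C.1 is an inverse-Wishart counterpart of the conditioning argument of Braverman et al. (2020).
- A counting argument similar to that for Theorem 4.2 appears, for stochastic regression, in arXiv:2612.08755.
- Theorem 4.3 draws on the nearly orthogonal vectors of Marsden et al. (2022) and the nested scales of Blanchard (2024).

## 3 How the Bowl and the Optimizer Work

Let $n\ge2$ and $N=n\kappa$. Logarithms are natural, and $c,C$ denote positive absolute constants that may change between uses. A symmetric $H$ is *admissible* if $I\preceq H\preceq\kappa I$. The minimum moves by $x^*_{t+1}=x^*_t+s_t$, with independent $s_t\sim\mathcal N(0,\Sigma)$. Writing $b_t=x_t-x_t^*$, with $b_0=0$, the loss and gradient are
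$$\ell_t=\tfrac12b_t^THb_t,\qquad g_t=Hb_t .$$

**Definition 3.1.** An *optimizer* is a sequence of measurable maps
$$(w_{t+1},\,x_{t+1}-x_t)=\Phi_t(w_t,g_t,\omega),$$
where the state $w_t$ is a finite binary string and $\omega$ is a random seed independent of $H$ and the drift. The initial state may be any function of $(H,\omega)$, which we call *pretraining*. The optimizer has *memory* $S$ if the expected length of $w_t$ is at most $S$ for all $t$ and all admissible $H$. Its *ratio* is
$$\mathcal R(H)=\frac{2}{\operatorname{tr}(H\Sigma)}\,\limsup_{t\to\infty}\frac1t\sum_{u=1}^{t}\mathbb E\,\ell_u .$$

The latest drift is unpredictable, so $\mathcal R\ge1$, with equality for Newton's method. The optimizer issues steps but cannot read $x_t$, whose digits would otherwise provide unlimited memory. Finite-precision momentum, Adam, fixed-step L-BFGS and LODO all fit the definition.

Our optimizer, *probed block momentum* (PBM), stores the inverse of one principal submatrix of $H$ of size at most $m\times m$. Let $Q$ be this inverse, padded with zeros to size $n\times n$. PBM runs momentum with the preconditioner
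$$Q+L^{-1}(I-QH)(I-HQ),$$
and obtains the two products with $H$ from the bowl itself.

The operation $\mathrm{Probe}(e)$ takes the step $e$ followed by the step $-e$, and returns $g_{t+1}-g_t=H(e-s_t)$. An accurate product would need a large probe and cause a large loss. PBM instead repeats each product on a geometric sequence of scales, so that every probe corrects the error of the previous one.

**Algorithm 1: Probed block momentum**

**Require:** $Q$, a scale $L$, and momentum $\beta$. Set $J=\lceil\log_2\kappa\rceil+1$ and $p=0$. Repeat the following round.

1. Record the current gradient $g$, and set $u\gets g$.
2. For $j=0,\dots,J-1$, set $u\gets u-2^{-j}\,\mathrm{Probe}(2^jQu)$.
3. Set $v\gets u/L$.
4. For $j=J,\dots,0$, set $v\gets v-2^{j}Q\,\mathrm{Probe}(2^{-j}v)$.
5. Set $p\gets\beta p+Qg+v$, and take the step $-p$.

A round lasts $4J+3$ steps, all of which count toward the loss.

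## 4 Theoretical Properties of Bounded-Memory Optimizers

### 4.1 Isotropic Drift

**Theorem 4.1.** *Let $\Sigma=I$ and $Cn\log N\le S\le n^2$, and put $\Psi=\min\{\sqrt\kappa,(n^2/S)^{1/4}\}$.*

*(a) Every optimizer with memory $S$ has $\mathcal R(H)\ge c\Psi$ for some admissible $H$.*

*(b) Pretrained PBM, with memory $S$ and $O(S)$ arithmetic operations per step, has $\mathcal R(H)\le C\Psi\log^2N$ for every admissible $H$. Pretraining can be replaced by a learning phase of at most $4n$ steps and one block inversion. The guarantee then holds conditionally on an event of probability at least $1-2/n$.*

Part (b) is proved in Appendix A.2, and part (a) in Appendix C. The exponent comes from two square roots. The memory holds a block of side $m\approx\sqrt S$, which reduces the largest remaining curvature to about $n/m$ times the average curvature. Momentum then pays the square root of this factor.

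### 4.2 Frozen Preconditioners

With its weights frozen, LODO takes the form
$$p_t=\beta p_{t-1}+hGg_t,\qquad x_{t+1}=x_t-p_t. \tag{1}$$
An architecture with $S$ bits of weights offers at most $2^S$ choices of $G$.

**Theorem 4.2.** *Let $\Sigma=I$ and $Cn\log N\le S\le n^2$, and put $\Psi'=\min\{\sqrt\kappa,(n^2/S)^{1/2}\}$. For every set $\mathcal F$ of at most $2^S$ symmetric positive-definite matrices, there is an admissible $H$ on which Equation (1) has ratio at least $c\Psi'$ for all $G\in\mathcal F$, $h>0$ and $\beta\in[0,1)$. Conversely, one such set, consisting of scalar-plus-low-rank matrices, allows ratio at most $C\Psi'\sqrt{\log N}$ on every admissible $H$.*

The proof is in Appendix A.3.

### 4.3 Curvature-Adapted Drift

When $\Sigma=H^{-1}$, every direction contributes equally to Newton's loss. All such bowls are equivalent under linear changes of coordinates, so they test whether an optimizer shares the coordinate invariance of Newton's method.

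**Theorem 4.3.** *Let $\Sigma=H^{-1}$ and $\log\kappa\ge C\log^3n$. Every optimizer with memory*
$$S\le \frac{c\,n^2\log\kappa}{\log^4n}$$
*has $\mathcal R(H)\ge cn/\log^2n$ for some admissible $H$. A pretrained optimizer with memory $Cn^2\log\kappa$ achieves $\mathcal R(H)\le(1-n^{-2})^{-1}$ for every admissible $H$.*

The proof, in Appendix D, uses about $\log_2n$ widely separated levels of curvature. A new move at a soft level must respect the next stiffer level very precisely, and the drift limits the precision that each probe can supply. The number of new directions an optimizer can explore therefore halves from each level to the next.

## 5 Discussion

LODO with polylogarithmic word length has near-linear memory. By Theorem 4.1, no change to its wiring or meta-optimizer can bring its worst-case ratio below roughly $\min\{\sqrt\kappa,n^{1/4}\}$. By Theorem 4.2, its frozen network has essentially no worst-case advantage over low rank under isotropic drift. PBM gains a polynomial factor over both by spending steps on measuring the curvature that it does not store.

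These results are consistent with the ratio $8.99/7.41\approx1.21$ reported by Liao et al. Their stated architecture has 12,800 weights at $n=100$, which exceeds the 5,050 free entries of the Hessian. Our bounds are also worst-case, and structured Hessians can be much easier.

The guarantee for PBM is limited to fixed quadratics. We do not know whether the threshold of Theorem 4.3 persists for polynomially bounded $\kappa$, or whether the ratio below the threshold can be much larger than $n$.

## 6 Conclusion

The value of memory on the noisy quadratic bowl depends on how the minimum moves. Isotropic drift gives a fourth-root tradeoff, which a simple optimizer attains up to logarithms. Curvature-adapted drift on sufficiently ill-conditioned bowls makes Newton-like tracking require Newton's memory, up to polylogarithmic factors.

## A Elaboration on Momentum Dynamics

Notation introduced in an appendix is local to it. Since $\mathcal R\ge1$, we may assume that $n$ is large in every lower bound. In this appendix $\Sigma=I$ and $\tau=\operatorname{tr}H\ge n$.

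### A.1 The Scalar Recurrence

For $\alpha>0$ and $0\le\beta<1$, consider
$$p_k=\beta p_{k-1}+\alpha(y_k+\eta_k),\qquad y_{k+1}=y_k-p_k-\sigma_k, \tag{2}$$
started at zero. Eliminating $p$ gives
$$y_{k+1}=(1+\beta-\alpha)y_k-\beta y_{k-1}-(\sigma_k-\beta\sigma_{k-1})-\alpha\eta_k.$$
Drive it by $\sigma$ alone or by $\eta$ alone, with i.i.d. centered inputs of unit variance. If $\alpha\ge2+2\beta$, the variance of $y_k$ diverges. Otherwise the Yule–Walker equations show that it increases to, respectively,
$$\psi(\alpha)=\frac1{2+2\beta-\alpha}\Big(\frac{1-\beta^2}{\alpha}+\frac{2\beta}{1-\beta}\Big),\qquad \phi(\alpha)=\frac{\alpha(1+\beta)}{(1-\beta)(2+2\beta-\alpha)}.$$
Using $\psi\ge1$ when $\beta\le2/3$, we obtain
$$\psi(\alpha)\ge\max\Big\{\frac{1-\beta}{2\alpha},\frac1{3(1-\beta)}\Big\}. \tag{3}$$
For $\alpha\le1$ we also have
$$\psi(\alpha)\le\frac{1-\beta}{\alpha}+\frac1{1-\beta},\qquad\phi(\alpha)\le\frac1{1-\beta}. \tag{4}$$
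In that case the characteristic roots have modulus at most $\max\{\sqrt\beta,1-\alpha\}$. Indeed, complex roots have modulus $\sqrt\beta$, while real roots lie in $[0,1)$ and satisfy $(1-z_1)(1-z_2)=\alpha$.

### A.2 Proof of Theorem 4.1(b)

We choose the block, analyze PBM in exact arithmetic, and then account for rounding and learning.

**First part.** The matrix $P=H^{1/2}QH^{1/2}$ is the orthogonal projection onto the span of the vectors $a_i=H^{1/2}e_i$ with $i$ in the block. Put $P_\perp=I-P$. Choose the block by $m$ independent draws with probabilities $\pi_i\ge H_{ii}/(2\tau)$, discarding repeats. We claim that with probability at least $1-1/n$,
$$\|P_\perp HP_\perp\|\le\lambda:=64\tau\log n/m. \tag{5}$$

This is trivial if $m<32\log n$. Otherwise, associate with a draw $i$ the matrix
$$m^{-1}(H+\lambda I)^{-1/2}(a_ia_i^T/\pi_i+\lambda I)(H+\lambda I)^{-1/2}.$$
These matrices are independent and positive semidefinite, have norm at most $\rho=1/(16\log n)$, and have expectations summing to $I$. By the matrix Chernoff bound (Tropp, 2012, Theorem 1.1), their sum is at least $I/2$ except with probability $ne^{-1/(8\rho)}=1/n$. On that event, every unit vector $y$ orthogonal to the sampled $a_i$ satisfies $\lambda\ge(y^THy+\lambda)/2$, which proves (5).

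Take $L=\lceil\min\{\kappa,\lambda\}\rceil$ and $A=P+L^{-1}P_\perp HP_\perp$. Then
$$L^{-1}I\preceq A\preceq I,\qquad\operatorname{tr}(HA^{-1})=\operatorname{tr}(HP)+L\operatorname{rank}P_\perp\le\tau+Ln.$$
Set $R=\lceil\sqrt{1+Ln/\tau}\,\rceil$ and $\beta=1-1/R$.

**Second part.** Let $y=H^{1/2}b$ at the start of a round. Let $\xi_j$ and $\xi'_j$ be $H^{1/2}$ times the drifts entering the probes of lines 2 and 4. Each has mean square $\tau$.

In terms of $\tilde u=H^{-1/2}u$, line 2 is $\tilde u\gets P_\perp\tilde u+2^{-j}\xi_j$. It ends with
$$\tilde u=P_\perp(y+\zeta)+2^{1-J}P\xi_{J-1},\qquad\zeta=\sum_{j<J}2^{-j}\xi_j.$$
The vector $\tilde v=H^{1/2}v$ starts at $z=H\tilde u/L$. Line 4 is $\tilde v\gets P_\perp\tilde v+2^jP\xi'_j$, and it ends with $\tilde v=P_\perp z+P\xi'_0$. Moreover,
$$P_\perp z=A\big(P_\perp(y+\zeta)+e\big),\qquad e=2^{1-J}(P_\perp HP_\perp)^+P_\perp HP\xi_{J-1},$$
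and $|e|\le|\xi_{J-1}|$ because $2^{1-J}\le1/\kappa$. Therefore
$$H^{1/2}(Qg+v)=A(y+\eta),\qquad\eta=P_\perp\zeta+e+P\xi'_0.$$
The vectors $\eta$ are centered and i.i.d. across rounds, with $\mathbb E|\eta|^2\le16\tau$.

In an eigenbasis of $A$, the rounds thus follow (2), with $\sigma\sim\mathcal N(0,(4J+3)H)$. Bounding the responses to the two inputs separately by (4) gives
$$\mathbb E|y|^2\le2(4J+3)\Big(\frac{\tau+Ln}R+R\tau\Big)+32R\tau\le CJR\tau.$$

It remains to bound the loss within a round. After multiplication by $H^{1/2}$, every probe displacement is one of
$$Py,\qquad 2P\xi_{j-1},\qquad 2^{-J}z,\qquad 2^{-j}P_\perp z+2P\xi'_{j+1}.$$
Since $|2^{-J}z|\le|\tilde u|$ and $\|A\|\le1$, each has mean square at most $C(\mathbb E|y|^2+\tau)$. The drift within a round adds $O(J\tau)$. Hence $\mathbb E\ell_t\le CJR\tau$ at every step, and
$$\mathcal R(H)\le CJ\min\{\sqrt\kappa,\sqrt{n\log n/m}\}. \tag{6}$$

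**Third part.** Round $Q$ and all stored vectors entrywise to multiples of $\varepsilon$. We treat the effects as additive perturbations of the exact algorithm's registers, counting $b_t$ as a register.

A unit perturbation changes each register $k$ rounds later by at most $N^Ce^{-k/N^C}$. Within a round, it passes through powers of $P_\perp$ and a bounded number of factors of polynomial norm. Across rounds, it decays by the root bound in A.1.

Let $D_t$ be the largest $L^2$ discrepancy between exact and rounded registers up to time $t$, under the same drift. The exact registers have $L^2$ norm at most $N^C$, so summing the responses to all perturbations gives $D_{t+1}\le N^{C}\varepsilon(1+D_t)$. For a suitable $\varepsilon=N^{-O(1)}$, induction gives $D_t\le1/N$ for all $t$. Thus (6) is preserved.

By Jensen's inequality, each stored entry needs $O(\log N)$ bits in expectation. The memory is $O((n+m^2)\log N)$, and a step takes $O(n+m^2)$ operations. Choosing $m=\lfloor c\sqrt{S/\log N}\rfloor$ proves the pretrained claim.

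**Fourth part.** Without pretraining, call $\mathrm{Probe}(N^Ce_i)$ for each $i$ to estimate the diagonal of $H$. Sample the block using these estimates, probe its coordinates again to estimate its entries, and invert it. This takes at most $4n$ steps.

With probability at least $1-1/n$, all drifts in this phase have norm at most $2n^2$. The estimates then have any required inverse-polynomial accuracy. Intersect this event with (5), and choose $L$ and $R$ using an overestimate of $\tau$ by a factor of at most two. The initial error is polynomially bounded and decays as in the third part, so it does not affect the long-run bound. ∎

### A.3 Proof of Theorem 4.2

Put $\Gamma=hG$ and $A=H^{1/2}\Gamma H^{1/2}$. A finite ratio requires $\Gamma\prec4H^{-1}$, and it then equals $\operatorname{tr}(H\psi(A))/\tau$. Since $\operatorname{tr}(HA^{-1})=\operatorname{tr}\Gamma^{-1}$, the geometric mean of the two bounds supplied by (3) gives
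$$\mathcal R\ge\sqrt{\operatorname{tr}\Gamma^{-1}/(6\tau)}.$$

Let $m=\lceil CS/n\rceil$. The lower bound is trivial if $m>n/4$. Otherwise put $\lambda=\min\{\kappa,n/m\}$ and $H=I+(\lambda-1)\Pi$, where $\Pi$ projects onto a uniformly random orthonormal $m$-frame. Then $\tau\le2n$.

Let $E_G$ project onto the top $\lceil n/2\rceil$ eigenvectors of $G$. Given its predecessors, each frame vector is uniform on the sphere of a space that contains at least $n/4$ dimensions of the range of $E_G$. Its squared projection is therefore at least $1/8$, except with probability $e^{-cn}$. It follows that $\operatorname{tr}(\Pi E_G)\ge m/16$ except with probability $2^me^{-cnm/2}<2^{-S}$.

Fix $\Pi$ for which this holds for all $G\in\mathcal F$. Since $\Gamma\succeq nE_G/(2\operatorname{tr}\Gamma^{-1})$,
$$\frac{m}{16}\cdot\frac n{2\operatorname{tr}\Gamma^{-1}}\le\operatorname{tr}(\Pi\Gamma)\le\frac{4m}\lambda .$$
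Thus $\operatorname{tr}\Gamma^{-1}\ge n\lambda/128$, and $\mathcal R\ge c\sqrt\lambda$.

For the converse, take $m=\lfloor cS/(n\log N)\rfloor$ and $L=\min\{\kappa,\tau/m\}$. Define $\Gamma^{-1}$ by raising every eigenvalue of $H$ below $L$ to $L$. Then $\Gamma$ is a scalar matrix plus a matrix of rank at most $m$, with $A\preceq I$ and $\operatorname{tr}\Gamma^{-1}\le\tau+Ln$. By (4), a suitable $\beta$ gives ratio $O(\sqrt{1+Ln/\tau})$. Storing $\Gamma$ within a spectral factor of two takes $O(mn\log N)$ bits, and we take $h=1/2$. ∎

## B Restarting an Optimizer

Both remaining lower bounds use the memory constraint at a single time. Let $D=I$ if $\Sigma=I$, and let $D=F$ if $\Sigma=H^{-1}$ and $H=F^TF$. In both cases $Ds_t$ is standard Gaussian and $|Db_t|^2\le2\ell_t$.

A *run* of length $T$ from a state $w$ and an offset $a$ uses fresh drifts and has errors
$$b_u=a+v_u-(s_1+\dots+s_u),\qquad 1\le u\le T.$$
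Here $v_1=0$, and $v_u$ is the sum of the optimizer's steps in response to $g_1,\dots,g_{u-1}$.

**Lemma B.1.** *Let the instance be random, let $n$ be large, and let $T\le n$. Suppose that on a set $\mathcal H$ of admissible instances of probability at least $0.99$, an optimizer with memory $S$ has long-run average expected loss at most $\mathcal L\le n^2$. After a random starting time is added to the seed, there is a random pair $(w,Da)$, taking at most $\exp(100S+Cn\log n)$ values, whose run satisfies the following with probability at least $0.9$:*
$$\mathcal H\text{ holds},\qquad\ell_T\le200\mathcal L,\qquad|Dv_u|\le n^3\ \text{ for all }u\le T.$$

*Proof.* Choose $t_1$ so large that, on a subset of $\mathcal H$ of probability at least $0.98$, we have $\sum_{t\le t_1+n}\mathbb E\ell_t\le2\mathcal Lt_1$. Let $t_0$ be uniform on $\{1,\dots,t_1\}$. On these instances, $\mathbb E\ell_{t_0+u}\le2\mathcal L$ for $1\le u\le n$.

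Take $w=w_{t_0+1}$ and $a=x_{t_0+1}-x^*_{t_0}$. By Markov's inequality, requiring $\ell_T\le200\mathcal L$ and requiring $w$ to have length at most $100S$ each cost probability at most $0.01$. Requiring $|Db_u|\le n^2$ and $|D(s_1+\dots+s_u)|\le n^2$ for all $u$ costs $O(1/n)$. These last bounds imply $|Da|\le2n^2$ and $|Dv_u|\le n^3$.

Replace $(w,Da)$ by a default value if $\mathcal H$ or either size bound fails. Then round $Da$ to the grid $n^{-4}\mathbb Z^n$. Since $Db_1\sim\mathcal N(Da,I)$, rounding changes the law of the run by at most $n^{-3}$ in total variation. ∎

## C Proof of the Fourth-Root Lower Bound

Write $\mathcal W_d(\nu)$ for the law of $XX^T$, where $X$ is a $d\times\nu$ standard Gaussian matrix.

### C.1 Querying an Inverse Wishart Matrix

**Lemma C.1.** *Let $W\sim\mathcal W_d(d+m)$, where $4\mid d$ and $d\ge8m$. Let $r,q\le m$, and let $B$ be a fixed $d\times r$ matrix with orthonormal columns. If an algorithm makes $q$ adaptive queries $v\mapsto W^{-1}v$ and outputs $Y$, then*
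$$\Pr\big(\|Y-WB\|_F^2\le e^{-8}d^2r\big)\le e^{4mq-dr}.$$

*Proof.* We show that an unexplored Wishart matrix survives the queries, and that $B$ retains a large volume in its range.

**First part.** Let $W'\sim\mathcal W_p(\nu)$, $v=e_1$ and $y=W'^{-1}v$. Partition $W'$ after its first coordinate, and put
$$\sigma=W'_{11}-W'_{12}W_{22}'^{-1}W'_{21},\qquad h=-W_{22}'^{-1}W'_{21},$$
so that $y=(1,h)/\sigma$. By Muirhead (1982, Theorem 3.2.10), $\sigma$ is independent of $(h,W'_{22})$, the matrix $W'_{22}$ has law $\mathcal W_{p-1}(\nu)$, and $h$ is conditionally $\mathcal N(0,W_{22}'^{-1})$. The joint density of $(h,W'_{22})$ is therefore proportional to
$$(\det W'_{22})^{(\nu+1-p)/2}\exp\big(-\tfrac12\operatorname{tr}((I+hh^T)W'_{22})\big).$$

Integrating out $W'_{22}$ leaves a density proportional to $(1+|h|^2)^{-(\nu+1)/2}$. Thus $y$ has the direction of $\chi_{\nu-p+2}\,v+\gamma$, where $\gamma$ is an independent standard Gaussian vector on $v^\perp$.

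Given $y$, the matrix $W'_{22}$ is Wishart with $\nu+1$ degrees of freedom and scale $(I+hh^T)^{-1}$. We have $W'-\sigma vv^T=E^TW'_{22}E$ for $E=(-h\;\;I)$, and $EE^T=I+hh^T$. Hence $W'-\sigma vv^T$ is conditionally a standard Wishart matrix on $y^\perp$ with $\nu+1$ degrees of freedom.

**Second part.** We maintain the following description after $t$ queries. The history determines a decomposition $\mathbb R^d=\mathcal Q\oplus\mathcal V$ with $\dim\mathcal V=d-t$, the action of $W^{-1}$ on $\mathcal Q$, and a matrix $W_0$ with range in $\mathcal Q$. Conditionally on the history, $W'=W-W_0$ is standard Wishart on $\mathcal V$ with $d+m+t$ degrees of freedom.

By linearity, the next query may be taken to be a unit vector $v\in\mathcal V$. Reveal $y=W'^+v$, which determines the answer $W^{-1}v=y-W^{-1}W_0y$. The first part restores the description if we add $v$ to $\mathcal Q$, add $\sigma vv^T$ to $W_0$, and replace $\mathcal V$ by $\mathcal V\cap y^\perp$.

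**Third part.** Let $\tilde B$ be the orthogonal projection of $B$ onto $\mathcal V$, and let $\Delta=\det\tilde B^T\tilde B$, which is initially $1$. A query multiplies $\Delta$ by the squared distance of $y/|y|$ from the range of $\tilde B$. Enlarge that range to an $(r+1)$-dimensional subspace of $\mathcal V$ containing $v$. The multiplier is then at least a variable with conditional law
$$\frac{\chi_f^2}{\chi_f^2+\chi_{f'}^2},\qquad f=d-t-r-1\ge\frac{3d}4,\qquad f'=m+2t+2+r\le4m,$$
where the two chi-squares are independent. With $k=d/4$, the moment of order $-k$ of this variable is
$$\prod_{i=1}^k\Big(1+\frac{f'}{f-2i}\Big)\le e^{4m}.$$
After $q$ queries, therefore, $\mathbb E\Delta^{-k}\le e^{4mq}$.

**Fourth part.** Condition on the final history, write $W'=XX^T$, and put $\Omega=\tilde B^TW'\tilde B$. The orthogonal complement of the range of $\tilde B$ in $\mathcal V$ has dimension at least $2k$. Given $X^T\tilde B$, the rows of $W'B$ in this complement are independent $\mathcal N(0,\Omega)$ vectors. A Gaussian integral gives, for $\theta>0$,
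$$\mathbb E\,e^{-\theta\|Y-WB\|_F^2/2}\le\mathbb E\det(I+\theta\Omega)^{-k}\le\mathbb E\det(\theta\Omega)^{-k}.$$

Given the history, $\det\Omega$ is $\Delta$ times a product of $r$ independent chi-squares, each with more than $d$ degrees of freedom. Each has moment of order $-k$ at most $(d/2)^{-k}$. The right side is thus at most $(\theta d/2)^{-kr}e^{4mq}$. Take $\theta=2e^8/d$ and apply Markov's inequality. ∎

### C.2 Proof of Theorem 4.1(a)

We hide a matrix of inverse Wishart type inside $H$, turn a good optimizer into an estimator, and show that many independent uses of this estimator contradict Lemma C.1.

Let $T=\lfloor c_0\Psi\rfloor$ for a small constant $c_0$. We may assume $T\ge1$. Put
$$K=16T,\qquad m=\lfloor n/(2K^2)\rfloor,\qquad d=Km,\qquad r=\lfloor m/T\rfloor.$$
Then $2Kd\le n\le4Kd$ and $dr\ge8m^2$. By decreasing $c_0$, we can ensure $144K^2\le\kappa$ and make both $m/K$ and $m^2/S$ exceed any given constant.

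**First part.** The ordered eigenvalues $\mu_1<\dots<\mu_d$ of $W\sim\mathcal W_d(d+m)$ have density
$$f(\mu)\propto\prod_i\mu_i^{(m-1)/2}e^{-\mu_i/2}\prod_{i<j}(\mu_j-\mu_i).$$
We use two standard facts. The first is $\mathbb E\operatorname{tr}W^{-1}=d/(m-1)$. The second is that all $\sqrt{\mu_i}$ lie within $\sqrt d+u$ of $\sqrt{d+m}$, except with probability $2e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Together they show that, with probability at least $1/2$,
$$\frac m{16K}\le\mu_1,\qquad\mu_d\le8d,\qquad\sum_i\mu_i^{-1}\le8K.$$
Some point $\mu^0$ satisfying these bounds therefore has $f(\mu^0)\ge\frac12(8d)^{-d}$.

Let $I_i=\mu_i^0+d^{-3}[2i-2,2i-1]$. On the box $\prod_iI_i$, no eigenvalue or gap is smaller than at $\mu^0$, and the sum grows by at most $1$. So $f\ge f(\mu^0)/2$ on the box.

Let $M$ have Haar eigenvectors and eigenvalues $9d/\mu_i$, with independent $\mu_i$ uniform on $I_i$. Then $I\preceq M\preceq144K^2I$, and
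$$\text{the law of }M\text{ has density at most }e^{Cd\log d}\text{ relative to that of }9dW^{-1}. \tag{7}$$

Put $\lambda_i=9d/\mu^0_i$ and $k_i=\lceil2K/\lambda_i\rceil\le2K$. The $i$th eigenvalue of $M$ lies in $[\lambda_i/2,\lambda_i]$. Let $M'$ be diagonal, containing $k_i-1$ independent copies of that eigenvalue for each $i$, and padded with ones to size $n-d$. With an independent Haar matrix $O$, set
$$H=O\operatorname{diag}(M,M')O^T.$$
This matrix is admissible, and $\operatorname{tr}H\le n+\sum_i(2K+\lambda_i)\le38n$.

**Second part.** Suppose that an optimizer has long-run average expected loss at most $\mathcal L=\eta Tn$ on every such $H$, for a small constant $\eta$. It suffices to contradict this. Take the run from Lemma B.1, and let $\mathcal G$ be the event $\ell_T\le200\mathcal L$. Let $O_1$ consist of the first $d$ columns of $O$.

Group the $i$th eigenvalue of $M$ with its copies. Exchanging two eigenpairs of $H$ within a group preserves their joint law and leaves $H$ and the run unchanged. The range of $O_1$ contains one eigenvector from each group, and every eigenvalue in group $i$ is at least $K/k_i$. Hence
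$$\mathbb E\big[1_{\mathcal G}|O_1^Tb_T|^2\big]\le K^{-1}\mathbb E\big[1_{\mathcal G}\,b_T^THb_T\big]\le1600\,\eta Td.$$

Define
$$z=T^{-1/2}O_1^T(s_1+\dots+s_T),\qquad\hat z=T^{-1/2}O_1^T(a+v_T).$$
Then $z\sim\mathcal N(0,I_d)$ and $\hat z-z=T^{-1/2}O_1^Tb_T$. Call the run a *success* if $|\hat z-z|^2\le e^{-8}d/324$. For small $\eta$, success has probability at least $0.8$.

The estimate $\hat z$ can be generated from $Mz$ and $T-1$ products with $M$, given $(w,a)$ and the data $(\omega,O,M')$. These data are independent of $M$. Indeed, given $O$, the vectors $s'_u=s_u-T^{-1/2}O_1z$ have a known law and are independent of $z$, so the estimator can draw them itself. It then computes
$$g_u=H(a+v_u-s'_1-\dots-s'_u)-uT^{-1/2}O_1Mz.$$

**Third part.** For a fixed value $\alpha$ of $(w,a)$, let $p_\alpha$ be the success probability given $(M,\omega,O,M')$. By Jensen's inequality,
$$0.8^r\le\big(\mathbb E\max_\alpha p_\alpha\big)^r\le\sum_\alpha\mathbb E\,p_\alpha^r. \tag{8}$$
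Each term is the probability that $r$ conditionally independent trials all succeed. Write $Z$ and $\hat Z$ for the $d\times r$ matrices of their targets and estimates.

Consider first a modified experiment, in which $M=9dW^{-1}$ and
$$Z=\Xi+\tfrac12\sqrt d\,M^{-1}B,$$
where $\Xi$ is a known standard Gaussian matrix and $B$ is as in Lemma C.1. Since $MZ=M\Xi+\frac12\sqrt d\,B$, all trials can be run with $q=rT\le m$ queries. If they all succeed, then $18\sqrt d(\hat Z-\Xi)$ estimates $WB$ with squared error at most $e^{-8}d^2r$. By Lemma C.1, this has probability at most $e^{4mrT-dr}=e^{-3dr/4}$.

When $M\succeq I$, the shift in $Z$ has squared norm at most $dr/4$. The likelihood ratio that removes the shift therefore has second moment at most $e^{dr/4}$. Cauchy–Schwarz and (7) now give $\mathbb E\,p_\alpha^r\le e^{Cd\log d-dr/4}$. Substituting into (8),
$$0.8^r\le\exp(100S+Cn\log n-dr/4)\le e^{-dr/8}.$$
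This is false, since $d\ge16$. ∎

## D Proof of the Threshold Theorem

For the positive statement in Theorem 4.3, store a matrix $G$ with $\|G-H^{-1}\|\le1/N$ and take the steps $-Gg_t$. Each step contracts $H^{1/2}b_t$ by a factor of at least $n$ before the new drift arrives, which gives the stated ratio.

For the lower bound, we hide the curvature levels from the optimizer one at a time, from stiffest to softest. At each level we show that only half as many new directions can be explored. None remain at the last level, so its drift goes uncorrected.

**First part.** Put
$$J=\lceil\log_2n\rceil+1,\quad d=\lfloor n/J\rfloor,\quad T=\lfloor d/8\rfloor,\quad k=\lfloor T/(32J)\rfloor,\quad\Lambda=\kappa^{1/(3J)}.$$
Split the rows of an $n\times n$ standard Gaussian matrix $X$ into blocks $X_1,\dots,X_J$. Each has $d$ rows, except that the last also takes the remainder. Let $F$ have blocks $\lambda_jX_j$, where $\lambda_j=n^2\Lambda^{J-j}$, and let $H=F^TF$. The event $\mathcal H=\{\|X\|\le n,\ \|X^{-1}\|\le n^2\}$ has probability $1-o(1)$ and makes $H$ admissible.

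Suppose that the long-run average expected loss is at most $\mathcal L=dT/3200$ on $\mathcal H$. Newton's loss is $n/2$, so contradicting this proves the theorem.

Take the run from Lemma B.1 and write $y_u=Fb_u$. The optimizer receives $F^Ty_u$, and block $j$ of $y_u$ is
$$y^j_u=a^j+z^j_u-\zeta^j_u,\qquad z_u^j=\lambda_jX_jv_u.$$
Here $a^j$ is block $j$ of $Fa$, and the $\zeta^j$ are independent standard Gaussian random walks. Call a run *good* if
$$\|X\|\le n,\qquad |Fv_u|\le n^3\ \text{ for all }u,\qquad|y_T|^2\le dT/8.$$
This has probability at least $0.9$.

To *screen* a sequence of vectors against a list, process the vectors in order. Whenever one is at distance greater than $1/n$ from the span of the current list, append its rounding to the grid of spacing $n^{-4}$.

Given an initial list $Y_j$, let $\nu_j$ count the vectors appended while screening $z^j_1,\dots,z^j_T$. Let $\Pi^j_u$ project onto the span of the list just after $z_u^j$ is processed. Then
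$$|z_u^j-\Pi_u^jz_u^j|\le1/n. \tag{9}$$
*Process $j$* is the run in which every block $i<j$ is replaced by
$$y_u^i=a^i+\Pi^i_uz^i_u-\zeta^i_u.$$
The optimizer still receives $F^Ty_u$. Process 1 is the original run.

We prove the following by induction on $j\le J$.

> **Claim.** There are random lists $Y_1,\dots,Y_j$, each containing at most $4k$ grid vectors of norm at most $2n^3$, with these properties. The matrix $X$, the seed and the walks are mutually independent. The data
> $$\mathcal C_j=(X,\omega,w,Fa,Y_1,\dots,Y_j,\zeta^1,\dots,\zeta^{j-1})$$
> are independent of $(\zeta^j,\dots,\zeta^J)$. With probability at least $0.9-(j-1)/(2J)$, process $j$ is good and has $\nu_j\le T/2^{j-1}$.

For $j=1$, take the empty list. The next three parts pass from $j<J$ to $j+1$. Put $r=2^{j-1}\le n$, and call a run *valid* if it is good and $\nu_j\le T/r$.

**Second part.** Condition on $\mathcal C_j$ and compare processes $j$ and $j+1$. Given $y_1,\dots,y_{u-1}$, the blocks of $y_u$ with index below $j$ are deterministic and agree in the two processes. The remaining blocks are Gaussian with identity covariance, and by (9) their means differ by at most $2/n$.

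The relative entropy between the two laws of $(y_u)_{u\le T}$ is thus at most $2T/n^2$. By Pinsker's inequality, their total variation distance is at most $n^{-1/2}$. Validity is a function of $\mathcal C_j$ and $(y_u)$, so passing to process $j+1$ lowers its probability by at most $n^{-1/2}$.

**Third part.** Make $r$ runs of process $j+1$ that share $(\mathcal C_j,\zeta^j)$ and use independent copies of $\zeta^{j+1},\dots,\zeta^J$. Let $V$ have as columns the vectors $v_u$ of all valid runs, and put $Z=\lambda_{j+1}X_{j+1}V$. Write $\sigma_k$ for the $k$th largest singular value, taken to be zero if there are fewer than $k$. We show that
$$\Pr\big(\sigma_k(Z)>n^{-4}\big)\le1/n. \tag{10}$$

Form a *code* recording $(w,Fa,Y_1,\dots,Y_j)$, which runs are valid, and the vectors appended at level $j$ in each valid run, together with their times. The valid runs append at most $T$ vectors in total, and the lists contain at most $4kJ\le T$ vectors. There are therefore at most $\exp(100S+Cd^2\log n)$ possible codes.

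Fix a possible code. Condition on the seed, on all walks, and on the blocks of $X$ other than $X_j$. Let $E\subset\mathbb R^d$ be spanned by $a^j$, $Y_j$, the appended vectors in the code, and $\zeta^j_1,\dots,\zeta^j_T$. Because the runs share $\zeta^j$,
$$\dim E\le1+4k+2T\le d/2.$$

The runs listed in the code can be replayed using only $P_EX_j$, where $P_E$ projects onto $E$. Indeed, $\Pi^j_uX_j=\Pi^j_uP_EX_j$, and $y^j_u\in E$ gives $X_j^Ty_u^j=(P_EX_j)^Ty^j_u$. The replay produces a matrix $V'$ that is independent of $(I-P_E)X_j$, and $V'=V$ whenever the code is the true one.

Let $U$ hold the top $k$ left singular vectors of $V'$. In an orthonormal basis of $E^\perp$, the matrix $(I-P_E)X_jU$ has at least $kd/2$ independent standard Gaussian entries. Hence
$$\Pr\big(\|X_jU\|_F\le\Lambda^{-1/2}\big)\le\Lambda^{-kd/4}.$$

Now suppose that $\sigma_k(Z)>n^{-4}$. Since the valid runs are good, we have $\sigma_k(V)>n^{-5}/\lambda_{j+1}$ and $\|X_jV\|_F\le n^4/\lambda_j$. The true code then has
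$$\|X_jU\|_F\le n^9/\Lambda\le\Lambda^{-1/2}.$$
A union bound over codes shows that this event has probability at most
$$\exp\big(100S+Cd^2\log n-c\,d^2J^{-2}\log\kappa\big).$$
The hypotheses on $S$ and $\kappa$ make this at most $1/n$, proving (10).

**Fourth part.** Screen the columns of $Z$ run by run, starting from an empty list. Suppose that $\sigma_k(Z)\le n^{-4}$ and that $m\ge k$ vectors are appended. Each is at distance at least $1/(2n)$ from the span of its predecessors, so $m\le n$. Their matrix has norm at most $2n^{7/2}$. Allowing for rounding, its $k$th singular value is at most $2n^{-3}$. Computing its volume in two ways gives
$$(2n)^{-m}\le(2n^{7/2})^k(2n^{-3})^{m-k}.$$
Thus $m\le4k$. In particular, at most $8kr/T\le r/(4J)$ valid runs append more than $T/(2r)$ vectors.

Choose one of the $r$ runs uniformly at random as the new distinguished run. Let $Y_{j+1}$ be the list accumulated before it, truncated to $4k$ vectors. This list depends only on the shared data and the earlier runs, so the independence requirements hold.

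The probability that the chosen run is valid but has $\nu_{j+1}>T/2^j$ is at most $1/(4J)+1/n$. Together with the second part, the total loss in probability is at most $1/(2J)$. This completes the induction.

**Fifth part.** Since $T/2^{J-1}<1$, process $J$ is good and has $\nu_J=0$ with probability at least $0.4$. Let $P$ project onto the orthogonal complement of $Y_J$ in the last block, which has dimension at least $d/2$. If $\nu_J=0$, then
$$|y_T|\ge|P(a^J-\zeta^J_T)|-1/n.$$
Given $\mathcal C_J$, the vector $\zeta_T^J$ is $\mathcal N(0,TI)$. A shifted Gaussian is no more likely to lie in a centered ball than an unshifted one, so $|P(a^J-\zeta_T^J)|^2\ge dT/4$ with probability $1-o(1)$. A run with this property and $\nu_J=0$ has $|y_T|^2>dT/8$ and is not good. This contradicts the probability bound $0.4$. ∎
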